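# An Upcrossing Dichotomy for Lebesgue Points and Nearest Neighbors in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**keywords:** Nearest Neighbor algorithms, differentiation of measures, upcrossing inequalities, Nagata dimension

**Abstract.** We determine the separable metric spaces in which averages over balls satisfy an upcrossing inequality uniformly over all measures. They are the spaces of finite Nagata dimension that do not contain arbitrarily large finite configurations of two explicit types, which we call cascades. In finite Nagata dimension this gives a dichotomy for the 1-Nearest Neighbor algorithm. Either the number of fluctuations of its pointwise error has distribution-free exponential tails, or there are noiseless problems in which nearly all the points of one class alternate arbitrarily often between correct and wrong classification.

## 1 Introduction

Let $\mu$ be a Borel probability measure on a separable metric space, and let
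$$M_rf(x):=\frac1{\mu(\bar B_r(x))}\int_{\bar B_r(x)}f\,d\mu .$$
The Lebesgue points of $f$ are those $x$ for which $M_r|f-f(x)|(x)\to0$ as $r\to0^+$. Cesari and Colomboni [5] proved that, for bounded $f$, they are exactly the points at which
$$e_m(x):=\mathbb E\,|f(X^x_m)-f(x)|$$
tends to zero. Here $X^x_m$ is the nearest neighbor of $x$ in an i.i.d. sample of size $m$, and ties are broken without regard to directions.

The complete spaces in which this happens almost everywhere, for all $\mu$ and $f$, are those of $\sigma$-finite Nagata dimension, by work of Preiss [17] and of Assouad and Quentin de Gromard [2]. The same condition characterizes the universal consistency of Nearest Neighbor classification, by Cérou and Guyader [4] and Pestov [16].

These convergence theorems admit no distribution-free rate (see [6, Chapter 7]). The classical substitute for a rate is an *upcrossing inequality*, which limits how often a sequence can cross a given interval. Dubins [7] proved an exponential one for nonnegative martingales. For ergodic averages there are inequalities of Bishop [3], Kalikow and Weiss [12], and Hochman [10], and Zorin-Kranich [18] proved variational estimates on spaces of homogeneous type. These results rely on nested partitions, on the order of the line, or on regular volume growth.

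For arbitrary measures, one uniform statement is well understood: the maximal inequality, which is equivalent to finite Nagata dimension (Aldaz [1]; see Hochman [11] for groups). To our knowledge, the corresponding problem for upcrossings has remained open.

**Our contributions.** We solve this problem for all separable metric spaces. A uniform exponential upcrossing inequality holds if and only if the space has finite Nagata dimension and, for some $n$, contains no *cascade* of order $n$ (Corollary 1). A cascade is a finite pattern of incidences between points and balls, defined without reference to measures (Definition 3).

In finite Nagata dimension there is no intermediate behavior (Theorem 4). If cascades of all orders exist, the probability that the nearest neighbor has the wrong label can swing between nearly $0$ and nearly $1$ arbitrarily often, on nearly all of a class (Theorem 1). Otherwise, the fluctuations of ball averages and of $e_m(x)$ have exponential tails, and the classification risk has boundedly many oscillations of any given size (Theorem 5). Both alternatives occur in familiar spaces (Section 3).

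The main step, Theorem 2, extracts a cascade from any sufficiently long oscillation of fixed amplitude. It uses compactness, so the constants it provides are not explicit.

Several ideas are borrowed. Towers of concentric balls and nearly disjoint selections come from [11, 12, 15]. The alternative between a deep tree and a homogeneous piece in Lemma 3 is modeled on stable regularity [13]. Mixture formulas like the one in Lemma 6 are standard; see, e.g., [9].

**Outline of the paper.** Section 2 proves the characterization, one implication at a time. Section 3 applies the criterion to concrete spaces. Section 4 gives the consequences for regression and classification.

## 2 Cascades vs Upcrossings

### 2.1 Preliminaries and Definitions

**Setting 1.** The space $(\mathcal X,d)$ is separable. Balls are closed, and each ball $B$ has a designated center $x_B$ and radius $r_B>0$. Given a Borel probability measure $\mu$, the variables $X_1,X_2,\ldots$ are i.i.d. with law $\mu$. The nearest neighbor $X_m^x$ is selected by an ISIMIN in the sense of [5]: its index is a measurable function of the distances $d(x,X_i)$ and of an independent random variable.

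We only consider points $x$ in the support of $\mu$, and write $Mf(x)$ for the function $r\mapsto M_rf(x)$.

**Definition 1 (Jumps and excursions).** Let $g$ be a real function on a subset of $\mathbb R$.

- $J_\varepsilon(g)$ is the supremum of the $k$ for which there are $s_1<t_1\le s_2<\dots\le s_k<t_k$ with $|g(t_i)-g(s_i)|>\varepsilon$ for all $i$.
- $U_{\alpha,\beta}(g)$ is the supremum of the $k$ for which there are $2k-1$ increasing arguments at which $g$ is alternately above $\beta$ and below $\alpha$, starting above $\beta$.

Thus $U_{\alpha,\beta}$ differs from the number of upcrossings by at most one, and $U_{\alpha,\beta}(g)\ge1$ means $\sup g>\beta$. If $g$ takes values in $[0,1]$, every jump larger than $\varepsilon$ crosses an interval of the grid of mesh $\varepsilon/2$. Hence
$$J_\varepsilon(g)\le2\sum_{j\ge1:\ (j+1)\varepsilon/2<1}U_{j\varepsilon/2,\,(j+1)\varepsilon/2}(g).\tag{1}$$

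**Definition 2 (Nagata dimension).** A family of balls is *disconnected* if no member contains the center of another. The space has *finite Nagata dimension*, with constant $D$, if no point belongs to more than $D$ members of a disconnected family.

**Lemma 1.** *Assume finite Nagata dimension with constant $D$. Let $\sigma,\tau$ be finitely supported measures and let $F$ be a finite set.*

1. *If every point of $F$ is the center of a ball with $\sigma(B)\le a\tau(B)$, then $\sigma(F)\le aD\,\tau(\mathcal X)$.*
2. *If every point of $F$ is the center of a ball that contains a fixed point $p$ and has $\sigma(B)\le a$, then $\sigma(F)\le aD$.*
3. *If finitely many balls, with weights $w(B)\ge0$, share a point, then*
$$\sum_{(b,B):\ x_b\in B,\ r_b\le r_B}w(b)w(B)\ge\frac1{2D}\Big(\sum_Bw(B)\Big)^2 .$$

*Proof.* Go through the balls by decreasing radius, keeping those whose center is not yet covered. The result is a disconnected family covering $F$, which gives item 1. Item 2 is the case $\tau=\delta_p$.

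For item 3, call two balls adjacent if one contains the center of the other. In that case, the one with the larger radius does. This graph has no independent set larger than $D$. By the Motzkin–Straus theorem [14], the ordered pairs that are equal or adjacent have weight at least $(\sum w)^2/D$. ∎

**Definition 3 (Cascade).** A cascade of width $n$ and depth $0$ is a single point, called its *center*. A cascade of width $n$ and depth $r+1$ consists of

- a point $x$, called its *root*;
- balls $B_1\subset\dots\subset B_n$ centered at $x$;
- points $y_1,\dots,y_n$;
- cascades $T_1,\dots,T_n$ of width $n$ and depth $r$.

Its *centers* are $x$ and the centers of the $T_k$. Its *marks* are the $y_k$ and the marks of the $T_k$. Its balls are the $B_k$ and the balls of the $T_k$. Centers and marks are called its *points*. They must all be distinct, and the following must hold.

- **(C1)** $B_k$ contains $y_k$ and all the centers of $T_k$, but no mark of $T_k$.
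- **(C2)** For $j>k$, the ball $B_k$ contains neither $y_j$ nor any point of $T_j$.
- **(C3)** No ball of $T_k$ contains a point of the cascade outside $T_k$.
- **(C4)** Either $B_k$ contains no mark of $T_j$ whenever $j<k$ (*hiding type*), or it contains all the marks of $T_j$ whenever $j<k$ (*delaying type*). The type is the same throughout the cascade.

A cascade has *order* $n$ if its width and depth both equal $n$.

At a high level, each mark is close to its own root, but the roots above it reach that mark either late or never.

### 2.2 Cascades $\implies$ oscillations

We label centers and marks differently, and choose masses so that the two labels take turns dominating the balls around each root.

**Theorem 1.** *Suppose that $\mathcal X$ contains cascades of every order. For all $h\in\mathbb N$ and $\varepsilon\in(0,1/2)$ there are a finitely supported probability measure $\mu$ and a set $A$ of positive measure with the following property. Outside a subset of measure at most $\varepsilon\mu(A)$, each $x\in A$ has sample sizes $m_1>m_1'>\dots>m_h>m_h'$ such that*
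$$\mathbb P(X^x_{m_j}\notin A)\le\varepsilon,\qquad\mathbb P(X^x_{m_j'}\notin A)\ge1-\varepsilon\qquad(1\le j\le h),$$
*however ties are broken.*

*Proof.* Choose $Q\ge2$ with $e^{-\sqrt Q}+4/\sqrt Q\le\varepsilon$, and let $p:=(1+Q^2+\dots+Q^{2h})^{-1}$. Take a cascade of order $n\ge2h$, where $(1-p)^{n-1}\le\varepsilon$, and let $A$ be its set of centers.

Distribute a unit mass $\sigma$ on $A$ recursively. A subcascade of positive depth that receives mass $s$ keeps $ps$ at its root and passes $s_j:=psQ^{2j}$ to $T_{2j-1}$, for $1\le j\le h$. A subcascade of depth $0$ keeps what it receives. The roots of subcascades of depth at least $2$ then carry mass $1-(1-p)^{n-1}\ge1-\varepsilon$.

Next define a measure $\tau$ on the marks. In the hiding type, each subcascade of positive depth puts mass $Qs_j$ on its mark $y_{2j}$. In the delaying type, each subcascade of depth $1$ puts mass $Qs$ on its mark $y_1$.

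Let $x$ be the root of a subcascade of depth at least $2$ with $s>0$. For both types, (C1)–(C4) give
$$s_j\le\sigma(B_{2j-1})=\sigma(B_{2j})\le2s_j,\qquad\tau(B_{2j-1})=Q\sum_{i<j}s_i\le\frac{2s_j}Q,\qquad\tau(B_{2j})\ge Qs_j .$$
Let $Z$ be the total mass of $\sigma+\tau$ and set
$$\mu:=\frac{\sigma+\tau}Z,\qquad m_j:=\Big\lceil\frac{Z\sqrt Q}{s_j}\Big\rceil,\qquad m_j':=\Big\lceil\frac Z{\sqrt Q\,s_j}\Big\rceil .$$
Since $Z\ge Qs_j$, rounding up at most doubles these numbers.

With probability at least $1-e^{-\sqrt Q}-4/\sqrt Q$, a sample of size $m_j$ has a center and no mark in $B_{2j-1}$. With at least the same probability, a sample of size $m_j'$ has a mark and no center in $B_{2j}$. This proves the two inequalities. The sample sizes are nonincreasing by construction, and consecutive ones differ because $\varepsilon<1/2$. ∎

### 2.3 No cascades $\implies$ few oscillations

**Theorem 2.** *Suppose that $\mathcal X$ has finite Nagata dimension, with constant $D$, and contains no cascade of order $n$. For each $\varepsilon>0$ there is $K=K(\varepsilon,D,n)$ such that*
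$$\mu\{x:J_\varepsilon(Mf(x))\ge K\}\le\varepsilon\int f\,d\mu\tag{2}$$
*for all finitely supported $\mu$ and all $f:\mathcal X\to[0,1]$.*

We first give an overview. Suppose that the oscillating points occupy a certain proportion of a set $V$. We try to cover them by nearly disjoint balls, nearly contained in $V$, on which the average of $f$ is noticeably higher (or noticeably lower) than on $V$. Such balls cannot fill $V$, so the proportion is larger in one of them. This cannot be repeated forever.

Two things may prevent the repetition. Small balls may stick out of a large ball that contains their centers; if this persists, it produces a cascade. Small balls may also overlap large balls that do not contain their centers; if this persists, it violates Definition 2.

**Assumption 1.** Until the end of Section 2.3, the theorem is false for some $\varepsilon,D,n$. For each $t\in\mathbb N$ we take a counterexample $(\mathcal X,\mu,f)$ to (2) with $K=t$.

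All the objects below depend on $t$, which we suppress. Fix a free ultrafilter on $\mathbb N$. Assertions are meant to hold for a set of $t$ in the ultrafilter. Limits and $o(\cdot)$ are taken along it, uniformly over the balls involved. *Constants* are positive and independent of $t$.

By (1) and the pigeonhole principle, there are constants $0<\alpha<\beta<1$ and $c$, and a nonempty set $E$ of atoms with $\mu(E)\ge c\int f\,d\mu$, such that $U_{\alpha,\beta}(Mf(x))\ge ct$ on $E$. Put
$$\lambda:=\beta-\alpha,\qquad\kappa:=\lambda/12,\qquad\theta:=\kappa/4 .$$

A ball is *high* if the average of $f$ on it exceeds $\beta$, and *low* if that average is below $\alpha$. A *level* $\ell$ at $x$ is a pair of balls centered at $x$, one high and one low. We denote by $\pi_\ell$ the mean of the normalized restrictions of $\mu$ to these two balls. The level *sits in* a set $V$ if $\pi_\ell(V)\ge1-\kappa$.

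**Definition 4 (System).** A *system* consists of a nonempty set $E$ of atoms of $\mu$, called its centers, and of $N$ linearly ordered levels at each center, subject to two conditions.

- **(S1)** $N\to\infty$. If the balls $b$ and $B$ have the same center and $b$ belongs to a lower level than $B$, then $r_b<r_B$ and $\mu(b)=o(\mu(B))$.
- **(S2)** There are a constant $c$ and a set $V\supset E$, called a *frame*, such that $\mu(E)\ge c\mu(V)$ and every level has a ball with $\mu(B\cap V)\ge c\mu(B)$.

A *subsystem* is a system obtained by deleting centers and levels. Its frame may be different.

Assumption 1 provides a system. Indeed, if $b\subset B$ and one of them is high and the other low, then $\mu(b)\le(1-\lambda)\mu(B)$. At each $x\in E$, keep two consecutive balls out of every $\lfloor\sqrt t\rfloor$ alternating ones. This gives (S1), and $E\cup\{f\ge\beta/2\}$ is a frame.

We will often use an operation that we call *thinning*. Give every level at $x$ the weight $\mu(\{x\})$. If a set of levels carries a constant proportion $c$ of the total weight, then the centers having at least $cN/2$ of these levels have mass at least $c\mu(E)/2$. Keeping $\lceil cN/2\rceil$ such levels at each of them gives a subsystem. In particular, we can make any coloring of the levels with a constant number of colors monochromatic.

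**Definition 5 (Fan).** A *fan* of length $L$ in a system consists of a center $x$, balls $B_1\subset\dots\subset B_L$ from distinct levels at $x$, and subsystems $\mathcal S_1,\dots,\mathcal S_L$ such that, for each $k$:

- the centers of $\mathcal S_k$ lie in $B_k$ and carry at least a constant fraction of its mass;
- the balls of $\mathcal S_k$ have mass $o(\mu(B_k))$.

The fan *leaks* if, for each $k$, no level of $\mathcal S_k$ sits in $B_k$.

Lengths of fans are constants. Thinning the $\mathcal S_k$, or deleting some indices, leaves a fan. A fan in a subsystem is also a fan in the original system.

Given a constant $\delta$, a level is *$\delta$-attached* to a ball $B$ if its center lies in $B$ and one of its balls satisfies $\mu(b\cap B)\ge\delta\mu(b)$. Such a ball has $\mu(b)\le\mu(B)/\delta$. Together with (S1), this gives a way to build fans:

**(A)** Suppose that a set of centers has mass at least $\delta\mu(B)$, and that $\lceil\delta N\rceil$ levels $\delta$-attached to $B$ are given at each of them. Delete the highest of these levels at each center. What remains is a subsystem with frame $B$, which can serve as $\mathcal S_k$ for $B_k=B$.

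Our first lemma shows that fans are plentiful.

**Lemma 2.** *In each level of a system, choose a ball $b$ and a set $V_b\subset b$. Suppose that $\mu(V_b)\ge c\mu(b)$ and $\mu(\bigcup_bV_b)\le\mu(E)/c$ for a constant $c$. Then there are fans of every length such that each $B_k$ is a chosen ball and a frame of $\mathcal S_k$, all radii in $\mathcal S_k$ are at most $r_{B_k}$, and $V_b\cap V_{B_k}\ne\varnothing$ for every chosen ball $b$ of $\mathcal S_k$.*

*Proof.* All sums run over chosen balls. Let
$$w(b):=\frac{\mu(\{x_b\})}{N\mu(b)},\qquad H:=\sum_bw(b)\,\mathbb I_{V_b}.$$
Then $\int H\,d\mu\ge c\mu(E)$, so $\int H^2d\mu\ge c^3\mu(E)$ by Cauchy–Schwarz. Apply Lemma 1(3) to the balls with $z\in V_b$ and integrate in $z$. With $\delta:=c^3/(8D)$, this yields
$$\sum_B\frac{\mu(\{x_B\})}{N\mu(E)}\,a(B)\ge4\delta,\qquad a(B):=\sum_{b:\ x_b\in B,\ r_b\le r_B}\frac{\mu(\{x_b\})}{N\mu(B)}\cdot\frac{\mu(V_b\cap V_B)}{\mu(b)}.$$
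The first sum is an average, and $a(B)\le1$. Hence some center has at least $\delta N$ chosen balls with $a(B)\ge3\delta$.

Fix such a $B$. Consider the centers in $B$ having at least $\delta N$ chosen balls $b$ with $r_b\le r_B$ and $\mu(V_b\cap V_B)\ge\delta\mu(b)$. They have mass at least $\delta\mu(B)$, since otherwise $a(B)<3\delta$. Now apply (A), and recall that $\delta N\to\infty$. ∎

We next use the absence of cascades. A *portion* of a system is a choice of a set $G_\ell$ for each level. It has *size at least* $\varphi$ if $\pi_\ell(G_\ell)\ge\varphi$ for all $\ell$. For a fan and an index $k<L$, put
$$\Lambda_k:=\mathcal X\setminus B_L\ \text{ (hiding type)},\qquad\Lambda_k:=B_{k+1}\setminus B_k\ \text{ (delaying type)}.$$
These sets can only grow when other indices are deleted. Once a type is fixed, we say that the fan *drains* $G$ if
$$\pi_\ell(G_\ell\cap\Lambda_k)\ge\theta\,\pi_\ell(G_\ell)\qquad\text{for all }k<L\text{ and all levels }\ell\text{ of }\mathcal S_k .$$

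**Lemma 3.** *Fix a type, and let $G$ be a portion of a system $\mathcal S$, of size at least a constant $\varphi$. Then some subsystem has a portion $G'$, with $G'_\ell\subset G_\ell$ and of size at least $(\theta/2)^n\varphi$, that none of its fans of length $2n+2$ drains.*

*Proof.* We prove the following by induction on $r$, for all $\mathcal S,G,\varphi$. Either the conclusion holds with size $(\theta/2)^r\varphi$, or there is a cascade of the given type, of width $n$ and depth $r$, whose centers and balls belong to $\mathcal S$ and whose marks lie in $\bigcup_\ell G_\ell$. For $r=n$ the second alternative is excluded. For $r=0$ it holds trivially.

Assume the claim for $r$. If no fan of length $2n+2$ drains $G$, we are done. Otherwise take such a fan, with center $x$, and put $C_k:=B_{2k+1}$ for $0\le k\le n$. We construct a cascade with root $x$ and balls $C_1,\dots,C_n$, choosing $y_1,T_1,y_2,T_2,\dots$ in this order. The centers and balls of $T_k$ will belong to $\mathcal S_{2k+1}$.

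At step $k$, let $Z_k$ be the union of $C_{k-1}$ and of all the balls of $T_1,\dots,T_{k-1}$. Then $\mu(Z_k)\le2\mu(C_{k-1})$. If $\ell$ is the level of $B_{2k}$, condition (S1) gives $\pi_\ell(Z_k)=o(1)$. We can therefore choose an atom $y_k$ of $\pi_\ell$ in $G_\ell\setminus Z_k$. It belongs to $C_k$.

Let $P_k$ consist of $x$, of $y_1,\dots,y_k$, and of the points of $T_1,\dots,T_{k-1}$. Its cardinality is a constant. Delete from $\mathcal S_{2k+1}$:

- the centers lying in $Z_k$;
- the centers having a ball that meets $P_k$;
- the centers having a ball $b$ with $\mu(b\cap Z_k)\ge\theta\varphi\,\mu(b)/2$.

Both $Z_k$ and the balls of $\mathcal S_{2k+1}$ have mass $o(\mu(C_k))$. By Lemma 1(1) and 1(2), so do the deleted centers. We are left with a subsystem on which the portion
$$(G_\ell\cap\Lambda_{2k+1})\setminus Z_k$$
has size at least $\theta\varphi/2$. Apply the induction hypothesis to it. The first alternative finishes the proof, and the second provides $T_k$.

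It remains to check the definition. The centers of $T_k$ lie in $C_k$ and its marks lie in $\Lambda_{2k+1}$, which gives (C1) and (C4). Both $y_k$ and the points of $T_k$ avoid $Z_k$. This gives (C2), and shows that the balls of each $T_j$ avoid all points chosen later. Those balls also avoid $P_j$, so (C3) holds. The same two avoidance properties make all the points distinct. ∎

**Lemma 4.** *Every system has a subsystem with no leaking fan of length $L_0$, for some constant $L_0$.*

*Proof.* Fix a type. Apply Lemma 3 to the portion $G_\ell=\mathcal X$, obtaining a portion $G^1$ of a subsystem. By thinning, assume that the remainders $\mathcal X\setminus G^1_\ell$ either all have $\pi_\ell$-measure at most $\theta$, or all have larger measure. In the second case, apply Lemma 3 to the remainders, and continue in this way.

Each step removes measure at least $(\theta/2)^n\theta$. After a constant number $q$ of steps we reach a subsystem with disjoint portions $G^1,\dots,G^q$ and remainders of measure at most $\theta$. No fan of length $2n+2$ in it drains any $G^j$.

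We claim that this subsystem has no fan of length $L>q(2n+2)$ such that
$$\pi_\ell(\Lambda_k)\ge2\theta\qquad\text{for all }k<L\text{ and all levels }\ell\text{ of }\mathcal S_k.\tag{3}$$
Indeed, (3) implies $\pi_\ell(G^j_\ell\cap\Lambda_k)\ge\theta\pi_\ell(G^j_\ell)$ for some $j$. After thinning, $j$ depends only on $k$. Some $2n+2$ indices share the same $j$, and they form a fan that drains $G^j$.

Now repeat the construction inside this subsystem for the other type. We obtain a subsystem and a length $L$ for which (3) is impossible in either type.

Suppose that it has a leaking fan of length $L_0:=L^2$. Split the indices into $L$ consecutive blocks of length $L$, and let $B_k^*$ be the last ball in the block of $k$. Each level of $\mathcal S_k$ has $\pi_\ell(\mathcal X\setminus B_k)>4\theta$. After thinning, either all the levels of $\mathcal S_k$ satisfy $\pi_\ell(\mathcal X\setminus B_k^*)\ge2\theta$, or all satisfy $\pi_\ell(B_k^*\setminus B_k)\ge2\theta$.

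If the first case occurs throughout some block, that block satisfies (3) in the hiding type. Otherwise, pick from each block an index for which the second case occurs. These indices satisfy (3) in the delaying type. Both outcomes are contradictions. ∎

We turn to the second obstacle. A subsystem $\mathcal S'$ is *blocked in* $\mathcal S$ if there is a family $\mathcal G$ of balls of $\mathcal S$ such that:

- no ball of $\mathcal G$ contains a center of $\mathcal S'$;
- every radius in $\mathcal G$ is at least every radius in $\mathcal S'$;
- $\pi_\ell(\bigcup\mathcal G)\ge\kappa/32$ for all the levels of $\mathcal S'$.

**Lemma 5.** *Every system has a subsystem in which no subsystem is blocked.*

*Proof.* Otherwise there is a chain $\mathcal S^0,\dots,\mathcal S^q$, with $q>32D/\kappa$, in which each $\mathcal S^i$ is blocked in $\mathcal S^{i-1}$ by a family $\mathcal G_i$. Integrating with respect to $\pi_\ell$ for a level of $\mathcal S^q$, we find a point covered by more than $D$ of these families. From each of them, choose a ball $B_i\in\mathcal G_i$ containing that point.

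If $i<j$, then $B_j$ is a ball of $\mathcal S^i$, so $d(x_{B_i},x_{B_j})>r_{B_i}\ge r_{B_j}$. The chosen balls are therefore disconnected, contradicting Definition 2. ∎

*Proof of Theorem 2.* By Lemmas 4 and 5, there is a system $\mathcal S^*$ with no leaking fan of length $L_0$ and no blocked subsystem. Call a subsystem *tight* if it is equipped with a frame $V$ in which all its levels sit. Its *density* is $\lim\mu(E)/\mu(V)\in(0,1]$.

**Step 1: tight subsystems exist.** Apply Lemma 2 to $\mathcal S^*$, with the balls provided by (S2) and $V_b=b\cap V$, to get a fan of length $L_0$. Thin each $\mathcal S_k$ so that all or none of its levels sit in $B_k$. Since the fan cannot leak, some $\mathcal S_k$ is tight.

Choose a tight subsystem whose density $\Delta$ is such that $(1+\lambda/8)\Delta$ exceeds the supremum of all these densities. From now on, $E,V,N$ refer to it. We assume that the average of $f$ on $V$ is at most $(\alpha+\beta)/2$, and we work with high balls. The other case follows by using $1-f$ and low balls.

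Put $\xi:=\lambda/24$. Fix an integer constant $P>1/(\xi\Delta)$, and then a constant $\delta<\xi\Delta$ with $P\delta\le\kappa/2$. From here on, "attached" means $\delta$-attached.

**Step 2: a nearly disjoint family.** For a high ball $B$, consider the centers having at least $\delta N$ levels that are attached to $B$ but do not sit in $B$. Call $B$ *leaky* if these centers have mass at least $\delta\mu(B)$. By (A), every center has fewer than $L_0$ leaky balls.

Go through the non-leaky high balls by decreasing radius. Accept a ball if the previously accepted ones cover at most a fraction $\kappa$ of its mass. Let $\mathcal F$ be the accepted family.

Each $B\in\mathcal F$ has at most a fraction $2\kappa$ of its mass outside $V$. So the integral of $f$ over the part of $B\cap V$ not covered earlier is at least $(\beta-3\kappa)\mu(B)$. These parts are disjoint, whence
$$\sum_{B\in\mathcal F}\mu(B)\le\frac{(\alpha+\beta)/2}{\beta-3\kappa}\,\mu(V)\le\Big(1-\frac\lambda4\Big)\mu(V).\tag{4}$$
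In particular, the centers lying in more than $P$ balls of $\mathcal F$ have mass at most $\xi\mu(E)$.

Call a center *loose* if it lies in at most $P$ balls of $\mathcal F$ and has fewer than $2\delta N$ levels attached to each of them.

**Step 3: loose centers have mass at most $\xi\mu(E)$.** Suppose not. A loose center $x$ has at least $N-2P\delta N-L_0\ge N/2$ levels that are attached to no ball of $\mathcal F$ and whose high ball $b$ is not leaky.

Such a $b$ was rejected in Step 2, because a level is attached to its own balls. The balls of $\mathcal F$ containing $x$ cover at most a fraction $P\delta\le\kappa/2$ of $b$. Hence at least a fraction $\kappa/2$ of $b$ is covered by balls of $\mathcal F$ that do not contain $x$ and have radius at least $r_b$.

Keep each ball of $\mathcal F$ independently with probability $1/2$, obtaining a family $\mathcal F'$. For $z\in\bigcup\mathcal F'$, let $\rho(z)$ be the largest radius of a ball of $\mathcal F'$ containing $z$. Put $\rho=0$ elsewhere, and define
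$$W_b:=\{z\in b:\rho(z)\ge r_b\}.$$
For $x$ and $b$ as above, the event $x\notin\bigcup\mathcal F'$ has probability at least $2^{-P}$. Conditionally on it, $\mu(W_b)/\mu(b)$ has expectation at least $\kappa/4$, so it is at least $\kappa/8$ with probability at least $\kappa/8$.

We can therefore fix $\mathcal F'$ and thin to a subsystem whose centers avoid $\bigcup\mathcal F'$ and whose high balls satisfy $\mu(W_b)\ge\kappa\mu(b)/8$.

Let $\rho_b$ be a median of $\rho$ with respect to $\mu$ restricted to $W_b$, and set $V_b:=\{z\in W_b:\rho(z)\le\rho_b\}$. These sets lie in $\bigcup\mathcal F$, so by (4) Lemma 2 applies to them. Take the resulting fan $(B_1,\mathcal S_1)$ of length one.

For each high ball $b$ of $\mathcal S_1$ there is a point $z\in V_b\cap V_{B_1}$, and thus $r_{B_1}\le\rho(z)\le\rho_b$. It follows that at least half of the mass of $W_b$ is covered by
$$\mathcal G:=\{B\in\mathcal F':r_B\ge r_{B_1}\}.$$
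So $\pi_\ell(\bigcup\mathcal G)\ge\kappa/32$ for all the levels of $\mathcal S_1$. This subsystem is blocked, a contradiction.

**Step 4: the density increases.** For $B\in\mathcal F$, let $E_B$ be the set of centers in $B$ having at least $\delta N$ levels that sit in $B$.

By Steps 2 and 3, all the centers outside a set of mass $2\xi\mu(E)$ have at least $2\delta N$ levels attached to some $B\in\mathcal F$. Since $B$ is not leaky, those among them that are not in $E_B$ have mass less than $\delta\mu(B)$. Using (4) and $\delta<\xi\Delta$, we get
$$\sum_{B\in\mathcal F}\mu(E_B)\ge(1-3\xi)\mu(E).$$
Comparing with (4), some $B\in\mathcal F$ satisfies
$$\frac{\mu(E_B)}{\mu(B)}\ge\frac{1-\lambda/8}{1-\lambda/4}\cdot\frac{\mu(E)}{\mu(V)}\ge\Big(1+\frac\lambda8\Big)\frac{\mu(E)}{\mu(V)} .$$
Keep $\lceil\delta N\rceil$ levels sitting in $B$ at each point of $E_B$. This is a tight subsystem of density at least $(1+\lambda/8)\Delta$, contradicting the choice of $\Delta$. ∎

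### 2.4 Few oscillations $\implies$ exponentially few

Inequality (2) improves itself. We apply it repeatedly to an auxiliary measure on the oscillating points, doubling that measure each time.

**Theorem 3.** *Under the assumptions of Theorem 2, for all $0<\alpha<\beta$ there is $K=K(\alpha/\beta,D,n)$ such that*
$$\mu\{x:U_{\alpha,\beta}(Mf(x))\ge k\}\le\frac{3D}\beta\Big(\frac23\Big)^{k/K}\int f\,d\mu$$
*for all Borel probability measures $\mu$, all integrable $f\ge0$, and all $k\ge1$.*

*Proof.* Rescale $f$ so that $\beta=1$, and assume first that $\mu$ is finitely supported. Let $E$ be the set on the left. At each $x\in E$, fix $2k-1$ balls witnessing Definition 1. Put $\nu:=f\mu$ and $\omega:=\mu+\nu$. Along these balls, $\nu(B)/\omega(B)$ is alternately above $1/2$ and below $\alpha/(1+\alpha)$.

*Claim.* There is $K$ with the following property. For every measure $\sigma$ on $E$, at least $3/4$ of its mass is carried by points having at most $K$ witnessing balls with $1/2<\sigma(B)/\omega(B)\le1$.

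To prove it, consider
$$u(B):=\frac{\sigma(B)}{(\sigma+\omega)(B)},\qquad v(B):=\frac{\sigma(B)}{(\sigma+\omega+\nu)(B)},\qquad\text{so that}\quad\frac{\nu(B)}{\omega(B)}=\frac{1/v-1/u}{1/u-1}.$$
A ball counted in the claim has $(u,v)\in[1/5,1/2]^2$. By uniform continuity there is $\gamma\in(0,1/10)$, depending only on $\alpha$, such that $u$ or $v$ changes by more than $\gamma$ on passing to the next witnessing ball.

Both $u$ and $v$ are ball averages of $[0,1]$-valued functions of integral $\sigma(\mathcal X)$, with respect to measures that dominate $\sigma$. The claim follows from (2), with $K:=2K(\gamma,D,n)$.

Now let $E_0:=E$. Given $E_j$, put $\sigma_j:=2^j\mu|_{E_j}$, and let $E_{j+1}\subset E_j$ be the set provided by the claim for $\sigma_j$. Then $\sigma_j(\mathcal X)\ge(3/2)^j\mu(E)$.

We have $\sigma_0\le\omega$ and $\sigma_{i+1}\le2\sigma_i$. Hence a ball with $\sigma_j(B)>\omega(B)$ satisfies $1/2<\sigma_i(B)/\omega(B)\le1$ for some $i<j$. So each $x\in E_j$ has at most $jK$ such witnessing balls.

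Take $j:=\lfloor(k-1)/K\rfloor$. At each $x\in E_j$, one of the $k$ balls with $\nu(B)>\mu(B)$ then satisfies $\sigma_j(B)\le\omega(B)\le2\nu(B)$. Lemma 1(1) gives $(3/2)^j\mu(E)\le2D\nu(\mathcal X)$. Since $j\ge k/K-1$, this is the stated bound.

For general $\mu$, the set in question is Borel, because right-continuity allows us to use rational radii. Let $\mu_m$ be the empirical measure of $X_1,\dots,X_m$, and let $U^m(x)$ be the number of excursions computed from $\mu_m$. Applying the law of large numbers to the witnessing balls at $X_1$, and then using symmetry, we obtain
$$\mu\{x:U_{\alpha,\beta}(Mf(x))\ge k\}\le\liminf_m\mathbb P(U^m(X_1)\ge k)=\liminf_m\mathbb E\,\mu_m\{U^m\ge k\}.$$
The finite case and $\mathbb E\int f\,d\mu_m=\int f\,d\mu$ conclude the proof. ∎

### 2.5 No cascades $\iff$ Lebesgue $\iff$ Nearest Neighbor

To close the circle, we show that nearest neighbors cannot fluctuate much more than ball averages.

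**Lemma 6.** *For every Borel $f:\mathcal X\to[0,1]$ and every $\delta>0$,*
$$\delta\,J_{2\delta}\big(m\mapsto\mathbb Ef(X^x_m)\big)\le J_\delta(Mf(x)).$$

*Proof.* Let $\mathrm{Var}_\delta(g)$ be the supremum of $\sum_i(|g(t_i)-g(t_{i-1})|-\delta)_+$ over finite monotone sequences. This functional is convex, and $\delta J_{2\delta}\le\mathrm{Var}_\delta\le J_\delta$ on $[0,1]$-valued functions.

Let $F$ be the distribution function of $d(x,X_1)$ and let $q$ be its quantile function. Define
$$h(r):=\mathbb E[f(X_1)\mid d(x,X_1)=r],\qquad a(s):=\frac1s\int_0^sh(q(u))\,du\quad(0<s\le1).$$
The function $a$ is continuous, and $a(F(r))=M_rf(x)$.

On every gap of the range of $F$ the function $q$ is constant. So $a$ is monotone there, and it is constant on a gap adjacent to $0$. By convexity, the arguments lying in a gap can be moved to its endpoints without decreasing a sum that defines $\mathrm{Var}_\delta(a)$. Hence $\mathrm{Var}_\delta(a)=\mathrm{Var}_\delta(Mf(x))$.

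An ISIMIN sees only distances and independent randomness, so $\mathbb Ef(X^x_m)=\mathbb Eh(\min_{i\le m}d(x,X_i))$. Let $S_m$ be the second smallest of the first $m$ terms of an i.i.d. uniform sequence, with $S_1:=1$. Given $S_m$, the smallest term is uniform on $(0,S_m)$. Therefore $\mathbb Ef(X_m^x)=\mathbb E\,a(S_m)$.

Since $S_m$ is nonincreasing in $m$, convexity gives $\mathrm{Var}_\delta(m\mapsto\mathbb E\,a(S_m))\le\mathrm{Var}_\delta(a)$. ∎

**Theorem 4.** *If $\mathcal X$ has finite Nagata dimension, the following are equivalent. In items 2–4, $\mu$ ranges over all Borel probability measures.*

1. *For some $n$, the space contains no cascade of order $n$.*
2. *There is $K$ such that, for all $\mu$ and all Borel sets $A$,*
$$\mu\big\{x\in A:J_{1/2}\big(m\mapsto\mathbb P(X^x_m\notin A)\big)\ge K\big\}\le\mu(A)/2 .$$
3. *For each $\varepsilon>0$ there is $K$ such that (2) holds for all $\mu$ and all Borel $f:\mathcal X\to[0,1]$.*
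4. *For all $0<\alpha<\beta$ there are $C,c>0$ such that, for all $\mu$, all integrable $f\ge0$, and all $k\ge1$,*
$$\mu\{x:U_{\alpha,\beta}(Mf(x))\ge k\}\le Ce^{-ck}\int f\,d\mu .$$

*Proof.* Theorem 3 gives $1\Rightarrow4$, and (1) gives $4\Rightarrow3$. Lemma 6, with $f=\mathbb I_A$ and $\delta=1/4$, gives $3\Rightarrow2$. Theorem 1 gives $2\Rightarrow1$. ∎

**Corollary 1.** *A separable metric space satisfies the upcrossing inequality in item 4 if and only if it has finite Nagata dimension and, for some $n$, contains no cascade of order $n$.*

*Proof.* We only need to show that item 4 implies finite Nagata dimension. Suppose that a disconnected family of $p\ge2$ balls has a common point $z$. Then $z$ is not one of the centers. Let $\mu$ be uniform on $z$ and the centers, and let $f=\mathbb I_{\{z\}}$. The average of $f$ on each ball is $1/2$. Item 4, with $\alpha=1/4$, $\beta=1/3$ and $k=1$, gives $p\le C$. ∎

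## 3 From cascades to concrete spaces

The criterion can be checked by elementary geometry. We use the following form of Besicovitch's lemma [8]: in a $d$-dimensional normed space, a ball of radius $r$ meets at most $5^d$ members of a disconnected family whose radii are at least $r$. In particular, these spaces have finite Nagata dimension.

**Example 1 (Ultrametric spaces).** Here $D=1$, and there is no cascade of depth $2$. Indeed, the first ball of $T_1$ is centered in $B_1$ and does not contain $x$. It is therefore contained in $B_1$, although it contains a mark of $T_1$. This is the martingale case.

**Example 2 (Polyhedral norms).** Let $\|\cdot\|=\max_{\phi\in\Phi}\phi$ on $\mathbb R^d$, where $\Phi$ is a finite set of linear functionals. We show that a cascade of order $n\ge2$ must have $n\le5^d2^{|\Phi|}$.

Start at the root and repeatedly pass to $T_2$, obtaining roots $x_1,\dots,x_n$. Let $b_j\subset B_j$ be the first two balls at $x_j$, with radii $s_j$ and $R_j$, and let $z_j\in b_j$ be its first mark. For $i<j$ we have $x_j\in B_i$ and $z_j\notin B_i$. The $b_j$ form a disconnected family. Selecting them by increasing radius, we find at least $n/5^d$ pairwise disjoint ones.

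Let $\Phi_j$ consist of the $\phi\in\Phi$ such that $\phi(z_j)>\phi(x_i)+R_i$ for some $i<j$. Suppose that $j<k$ and $b_j\cap b_k=\varnothing$. Choose $\phi$ with $\phi(z_k)>\phi(x_j)+R_j$, so that $\phi\in\Phi_k$.

If $\phi$ also belonged to $\Phi_j$, we would have $\phi(x_k)\le\phi(x_i)+R_i<\phi(z_j)\le\phi(x_j)+s_j$ for some $i<j$. This would give
$$\phi(z_k)<\phi(x_j)+s_j+s_k<\phi(x_j)+\|x_j-x_k\|\le\phi(x_j)+R_j,$$
a contradiction. So the selected indices have distinct sets $\Phi_j$, and the bound follows.

**Example 3 (All other norms).** A non-polyhedral norm on $\mathbb R^d$ admits cascades of every order. Thus finite Nagata dimension alone does not suffice.

The norm is the supremum of its gradients at points of differentiability, so it has infinitely many distinct gradients. Given $N\ge2$, choose unit vectors $u_1,\dots,u_N$, at mutual distances less than $1$, with distinct gradients $\phi_i$. Then $\phi_i(u_j)>0$ for all $i,j$.

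Let $u$ be one of these vectors. Choose $v$ so that the numbers $t_i:=\phi_i(v)/\phi_i(u)$ are distinct, and relabel so that they decrease. The vector $v_i:=t_iu-v$ satisfies $\phi_i(v_i)=0$, and $\phi_a(v_i)<0$ for $a<i$. For small $s>0$, the vector
$$w_i:=u_i-\frac{u_i-sv_i}{\|u_i-sv_i\|}=sv_i+o(s)$$
is nonzero, lies at distance $1$ from $u_i$, and has $\phi_a(w_i)<0$ for $a<i$.

Put $x_i:=\rho^iu_i$, with $\rho>0$ small. For $j>i$,
$$\|x_i-x_j\|=\rho^i-\rho^j\big(\phi_i(u_j)+o(1)\big)\qquad(\rho\to0),$$
which increases with $j$ and stays below $\rho^i$. Let $B_{ij}$ be the ball of this radius centered at $x_i$. It lies in $\{\phi_i>0\}\cap\bar B_{2\rho^i}(0)$. Let $y_{ij}=\rho^i(w_i+o(1))$ be the point at which the segment from $x_i$ to $\rho^iw_i$ leaves this ball.

Among all these points, $B_{ij}$ contains exactly $x_i,\dots,x_j$ and $y_{i,i+1},\dots,y_{ij}$.

Now take $N=1+n+\dots+n^n$, and number the centers in the pattern of order $n$ by listing the root first and then $T_1,\dots,T_n$, recursively. At the root $x_i$ of a subcascade, use $B_k:=B_{ij}$ and $y_k:=y_{ij}$, where $x_j$ is the last center of $T_k$. This is a hiding cascade.

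Cascades survive rescaling and, after a slight enlargement of the radii, small perturbations of the distances. So they also occur in every Riemannian manifold of dimension at least $2$.

## 4 Cascades and nearest neighbor classification

We conclude with distribution-free versions of Corollary 1 and Theorem 8 of [5]. Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d. in $\mathcal X\times\{0,1\}$ and independent of the tie-breaking variables. Let $\mu$ be the law of $X$, and let $\eta:\mathcal X\to[0,1]$ be the regression function. Write $e_m(x):=\mathbb E|\eta(X^x_m)-\eta(x)|$, and let $R_m$ be the risk of the 1-Nearest Neighbor classifier.

**Theorem 5.** *Suppose that $\mathcal X$ has finite Nagata dimension, with constant $D$, and contains no cascade of order $n$. For each $\varepsilon>0$ there are $C,c>0$, depending only on $\varepsilon,D,n$, such that for every law of $(X,Y)$:*

1. *$\mu\{x:J_\varepsilon(m\mapsto e_m(x))\ge k\}\le Ce^{-ck}$ for all $k\ge1$;*
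2. *$J_\varepsilon(m\mapsto R_m)\le C$.*

*Proof.* By (1), Theorem 3 and Lemma 6, the quantity $J_{\varepsilon/2}(m\mapsto\mathbb Ef(X^x_m))$ has exponential tails under $\mu$, uniformly over $\mu$ and over $f:\mathcal X\to[0,1]$.

Apply this to $f=|\eta-a|$, with $a$ in a finite $\varepsilon/4$-net of $[0,1]$. If $|a-\eta(x)|\le\varepsilon/4$, a jump of $e_m(x)$ larger than $\varepsilon$ is a jump of $\mathbb Ef(X^x_m)$ larger than $\varepsilon/2$. A union bound gives item 1.

The computation in the proof of [5, Proposition 2] shows that
$$R_m=\int\Big(\eta(x)+\big(1-2\eta(x)\big)\,\mathbb E\eta(X^x_m)\Big)\,d\mu(x).$$
If $R_m$ has $k$ jumps larger than $\varepsilon$, at the pairs $(s_i,t_i)$, then
$$k\varepsilon\le\int\sum_{i=1}^k\big|\mathbb E\eta(X^x_{t_i})-\mathbb E\eta(X^x_{s_i})\big|\,d\mu(x)\le\frac{k\varepsilon}2+\int J_{\varepsilon/2}\big(m\mapsto\mathbb E\eta(X^x_m)\big)\,d\mu(x).$$
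The last integral is bounded uniformly, which gives item 2. ∎

The risk of the 1-Nearest Neighbor classifier can increase with the sample size [6]. Item 2 says that, in the absence of large cascades, it can rise by a fixed amount only boundedly many times. We do not claim a converse for the risk alone, since the sample sizes in Theorem 1 depend on the query point.
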